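# The Wideband Cost Exponent of Multi-Rate Control over AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic Gaussian (LQG) control of a scalar plant with unstable pole $\alpha$ over an additive white Gaussian noise (AWGN) channel. The channel is used many times per sample under an average power constraint, and the observer knows the past controls. Let $C$ be the channel capacity per sample, and let $D^*$ be the normalized excess of the optimal cost over the classical LQG cost. We prove that if $C\to\infty$, $\mathrm{SNR}\to0$ and $(\ln\alpha)/C\to r<1$, then $C^{-1}\ln(1/D^*)\to\min\{1/3,\,2(1-r)/5\}$. At bounded SNR the same exponent is achievable, and it is optimal within an explicit factor that is at most $1+\mathrm{SNR}$. The lower bound on the cost holds for all causal policies.

## I. Introduction

In a networked control system, the link from the sensor to the controller can often be used many times during one sampling period. It is natural to ask how fast the price of the noisy link falls as these uses accumulate, and how the answer depends on the instability of the plant.

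Khina, Pettersson, Kostina and Hassibi [1] (see also [2]) approached this question by placing an analog joint source–channel coding (JSCC) map inside a Kalman-like loop. In the normalization of Section II, their two theorems read

$$\frac1{e^{2C}-\alpha^2}\;\le\;D^*\;\le\;\frac1{1+\mathrm{SDR}_0-\alpha^2}.\tag{1}$$

Here $\mathrm{SDR}_0$ is the signal-to-distortion ratio of the map, and the upper bound requires $\alpha^2<1+\mathrm{SDR}_0$. The lower bound is adapted from the rate–cost bounds of [3]. The two bounds agree for one channel use per sample, but they are far apart when there are many.

Better maps of the usual kind cannot close the gap. Burnashev [4] proved that, with unlimited bandwidth, the best worst-case mean square error (MSE) in sending a parameter from $[0,1]$ is $e^{-C/3+o(C)}$. Weinberger and Merhav [5] give bounds for limited bandwidth. Hence, in the wideband limit and for maps designed for a Gaussian input, the upper bound in (1) has exponent at most $1/3$, and it does not apply once $(\ln\alpha)/C$ exceeds $1/6$. The lower bound has exponent $2$ at every ratio below one. Linear time-invariant codes do not help, since for stability they effectively use a single channel dimension [6]. Anytime codes and other feedback schemes [7], [8] address stabilizability and do not determine the cost.

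We improve both sides of (1) for large $C$, and the new bounds have the same exponent in the wideband limit. Our scheme protects the leading digits of the prediction error strongly and sends the remaining digits at capacity. An occasional error is repaired at the next sample with a burst of power. Our lower bound shows that protecting the leading digits always consumes capacity that the plant needs for stability.

Several ideas are borrowed. The layering is Cover's superposition coding [9]. Spending power on rare events is classical in Gaussian feedback communication [7], [10]. The conflict between reaching capacity and protecting special bits was identified for discrete channels in [11]. Our main lemma extends Burnashev's converse to inputs that carry additional information. Its proof uses Föllmer's drift as presented by Lehec [12], and it is related in spirit to Chen's stochastic-control proof of convexity for Gaussian moment generating functions [13].

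## II. Problem Setup

The plant and its measured output are

$$x_{t+1}=\alpha x_t+w_t+u_t,\qquad y_t=x_t+v_t,\qquad t\ge1,$$

with $\alpha>1$. The noises are white Gaussian with variances $W>0$ and $V\ge0$, and $x_1$ is zero-mean Gaussian. The $K$ channel uses of sample $t$ are

$$b_t=a_t+z_t\in\mathbb R^K,\qquad z_t\sim\mathcal N(0,I).$$

All noises and the initial state are independent. With $P$ denoting the SNR, the power constraint is $\limsup_T\frac1T\sum_{t\le T}\mathbb E|a_t|^2\le KP$.

The input $a_t$ is a function of $(y^t,u^{t-1})$, and the control $u_t$ is a function of $b^t$. Our scheme meets the power constraint at every $t$. Our lower bound holds even if the observer sees $b^{t-1}$.

For $Q>0$ and $R,F\ge0$, the cost is $J=\limsup_T J_T$, where

$$J_T=\frac1T\,\mathbb E\Big[Fx_{T+1}^2+\sum_{t=1}^T(Qx_t^2+Ru_t^2)\Big].$$

Its infimum over all policies is $J^*$.

We recall the standard LQG quantities [14]. The observer's Kalman estimate obeys

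$$\hat x_t=\alpha\hat x_{t-1}+u_{t-1}+\xi_t,\qquad \hat x_0=u_0=0,$$

where $\xi_t\sim\mathcal N(0,\Sigma_t)$ is independent of $(y^{t-1},b^{t-1})$. The error $x_t-\hat x_t$ is independent of $(y^t,b^t)$. Let $\Pi$ and $S$ be the positive solutions of

$$\Pi^2-[(\alpha^2-1)V+W]\Pi=VW,\qquad S^2-[Q+(\alpha^2-1)R]S=QR,$$

and let $\bar\Pi=\Pi V/(\Pi+V)$. Then $\Sigma_t\to\Sigma=\Pi-\bar\Pi>0$. The classical LQG cost is $J^{\mathrm t}=Q\bar\Pi+S\Sigma$, and the control gain is $L=\alpha S/(S+R)$. Put $\Gamma=(S+R)L^2=Q+(\alpha^2-1)S$, and define $D^*$ by

$$J^*=J^{\mathrm t}+\Gamma\,\Sigma\,D^*.$$

**Lemma 1.** (a) For any policy of finite cost, let $e_t=\mathbb E(\hat x_t-\mathbb E[\hat x_t|b^t])^2$. Then $J\ge J^{\mathrm t}+\Gamma\limsup_T\frac1T\sum_{t\le T}e_t$.

(b) If $u_t=-L\hat x^{\mathrm r}_t$ and $\mathbb E(\hat x_t-\hat x^{\mathrm r}_t)^2$ is bounded, then $J\le J^{\mathrm t}+\Gamma\limsup_t\mathbb E(\hat x_t-\hat x^{\mathrm r}_t)^2$.

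*Proof.* Drop the terminal cost, and let $S_t,L_t$ be the finite-horizon Riccati values and gains. Completing squares gives

$$TJ_T\ge TJ^{\mathrm t}+o(T)+\sum_{t<T}(S_{t+1}+R)\,\mathbb E(u_t+L_t\hat x_t)^2.$$

Each summand is at least $(S_{t+1}+R)L_t^2e_t$, and this coefficient of $e_t$ tends to $\Gamma$ as $T-t\to\infty$. This proves (a). In (b), $|\alpha-L|<1$ keeps $\mathbb E\hat x_t^2$ bounded, so completing squares with the constant $S$ leaves only bounded boundary terms. ∎

Throughout, $C=\frac K2\ln(1+P)$ and $0<P\le P_{\max}$ for an arbitrary fixed $P_{\max}$. Thus $2C\le KP=O(C)$. Unless stated otherwise, asymptotic notation refers to $C\to\infty$, with constants depending only on $P_{\max}$. Relative entropy is denoted by $\mathrm{KL}$, and $\ln^+x=\max\{\ln x,0\}$.

## III. Low-Delay JSCC with Unequal Protection

This section concerns a single block $b=a+z$. We use the fact that an integer variable with bounded second moment has bounded entropy. In particular, if an integer $U$ can be estimated from $b$ with bounded MSE, then $H(U|b)=O(1)$.

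### A. A Layered Map

An *$(M,p)$-map* consists of points $m_1,\dots,m_M\in\mathbb R^K$ with $|m_i|^2\le Kp$, and an estimator $g$ with $\mathbb E(g(m_i+z)-i)^2\le1$ for every $i$. It is a quantized JSCC map whose SDR at SNR $p$ is of order $M^2$. We use it as a top layer, assuming that $0\le p\le P$ and

$$\frac K2\ln\frac{1+P}{1+p}\;\ge\;\ln^+\frac\alpha M+c\,C^{2/3}.\tag{2}$$

Condition (2) forces $C\ge c^3$, so a large $c$ makes $C$ large. The capacity bound gives $\ln M\le\frac K2\ln(1+p)+O(1)$, so for large $c$ condition (2) also gives $\alpha\le e^C$.

**Lemma 2.** There is $c=c(P_{\max})$ with the following property. Suppose an $(M,p)$-map satisfies (2), and put $\epsilon=C^{-1/3}$. Then there are an encoder $s\mapsto a(s)$ and a decoder $b\mapsto\hat s$ such that:

1. For every real $s$, $\;\mathbb E(s-\hat s)^2\le cC^4/M^2$ and $\Pr\{|s-\hat s|>1/(2\alpha)\}\le26\epsilon$.
2. For every random $s$ with $\Pr\{|s|\ge C\}\le27\epsilon$ and $\mathbb Es^2\le e^{3C}$, we have $\mathbb E|a(s)|^2\le KP$.

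*Proof.* Keep every $\lceil C\rceil$-th point of the map, round $g$ to the nearest kept index, and renumber. This leaves $M_1\ge M/(2C)$ points, each with index MSE at most $4/C^2$. Set

$$M_2=\lceil2C\alpha/M_1\rceil,\qquad N=M_1M_2,\qquad\Delta=2C/N\le1/\alpha.$$

Partition $\mathbb R$ into cells of length $\Delta$. Number the cells of $[-C,C)$ from left to right as $1,\dots,N$, and identify them lexicographically with pairs $(i,j)$, where $i\le M_1$ and $j\le M_2$. Number the other cells $N+1,N+2,\dots$, moving outward alternately to the right and to the left. The encoder sends the codeword of the cell containing $s$. The decoder outputs the midpoint of the decoded cell.

*Inner cells.* Let $P'=(1-c_1\epsilon)P$, with $c_1$ chosen below, and define $p_2$ by $1+p_2=(1+P')/(1+p)$. Concavity gives $\frac K2\ln(1+P')\ge(1-c_1\epsilon)C$. For $c$ large compared with $c_1$, condition (2) therefore yields

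$$\tfrac K2\ln(1+p_2)\ge\ln(2CM_2)+C^{2/3}.\tag{3}$$

For each $i$, draw $2M_2$ independent vectors $\zeta_{ij}\sim\mathcal N(0,p_2I)$, and form the codewords $\sqrt{1+p_2}\,m_i+\zeta_{ij}$.

Decoding has two stages. The first applies the top-layer estimator to $b/\sqrt{1+p_2}$. Averaged over $\zeta_{ij}$, it sees standard Gaussian noise, so its MSE is at most $4/C^2$.

The second stage subtracts the decoded top layer and looks for a unique $j$ whose information density exceeds $\ln(2CM_2)$. Suppose it is given the correct $i$. The information density of the true codeword has mean $\frac K2\ln(1+p_2)$ and variance $Kp_2/(1+p_2)\le2C$. Each other codeword passes the test with probability at most $1/(2CM_2)$. By (3) and Chebyshev's inequality, the average error probability is at most $3\epsilon$.

The energy of a codeword has mean at most $KP'$ and variance at most $2KP^2$. Hence each of the following three properties fails with probability at most $1/8$:

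- the first-stage MSE is at most $32/C^2$;
- the second-stage error probability is at most $24\epsilon$;
- the energy is at most $KP'+\epsilon KP$.

For each $i$, we can therefore fix a realization in which $M_2$ codewords have all three properties, and keep those. If the second stage fails or returns a discarded codeword, let it output $j=1$. For every inner cell $k$, the two-stage output $\hat k$ then satisfies

$$\mathbb E(\hat k-k)^2\le3M_2^2,\qquad\Pr\{\hat k\ne k\}\le25\epsilon.$$

*Outer cells.* For $k=N+1,N+2,\dots$, choose a codeword at distance at least $\sqrt{40\ln k}$ from all earlier codewords. By comparing volumes, it can be chosen with energy at most $40k^{2/K}\ln k$.

The full decoder first finds the codeword nearest to $b$. It accepts this codeword if it is an outer one, and otherwise it runs the two-stage decoder.

Consider two distinct cells whose larger index is $l>N$. Their midpoints are at most $l\Delta$ apart, and their pairwise error probability is at most $l^{-5}$. Summing over pairs shows that, for any transmitted cell, confusions involving an outer codeword have probability at most $2N^{-4}\le\epsilon$. They add at most $2\Delta^2$ to the MSE between midpoints. The total MSE is thus $O(\Delta^2M_2^2)=O(C^4/M^2)$, which proves 1.

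*Power.* The index of an outer cell containing $s$ is at most $2|s|/\Delta+2$, and $N=O(Ce^C)$. Under the hypotheses of 2, the cell index $k$ therefore satisfies $\mathbb Ek^2\le e^{6C}$.

Outer codewords with $k\le e^{7C}$ have energy $O(C)$, because $C/K\le P_{\max}/2$. They are sent with probability at most $27\epsilon$. Those with $k>e^{7C}$ have energy at most $k$, and they contribute at most $e^{-7C}\mathbb Ek^2\le e^{-C}$. Hence

$$\mathbb E|a(s)|^2\le KP'+\epsilon KP+c_2\epsilon C,$$

where $c_2$ depends only on $P_{\max}$. The choice $c_1=1+c_2$ proves 2. ∎

### B. The Capacity Lost to Protection

A channel operates near capacity only if its output is nearly Gaussian. We now show that accurate estimation forces the output away from Gaussian. For $1\le\sigma^2\le1+P$, put

$$\mathcal N_\sigma=\mathcal N(0,\sigma^2I),\qquad\beta(\sigma)=\frac{3+2\sigma}{\sigma^2}\le5.$$

We will use the identity and bound

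$$\mathrm{KL}(\mathcal N(a,I)\|\mathcal N_\sigma)=K\ln\sigma+\frac{|a|^2+K-K\sigma^2}{2\sigma^2}\le C+\frac{|a|^2}2.\tag{4}$$

**Lemma 3.** Fix $A\ge2$. Let $(U,a)$ be independent of $z$, with $U$ integer-valued and $|a|^2\le AC$ almost surely. Suppose some estimator satisfies $\mathbb E[(g(b)-U)^2\mid U=k]\le3$ for every $k$ in the support of $U$. Then

$$\mathrm{KL}(p_b\|\mathcal N_\sigma)\ge\beta(\sigma)H(U)-o(C),$$

where the error term depends only on $C$, $A$ and $P_{\max}$.

The input $a$ need not be a function of $U$. This is essential for control, where it also carries the information needed for stability.

*Proof.* Let $\mathrm{KL}_k=\mathrm{KL}(p_{b|U=k}\|\mathcal N_\sigma)$. By (4) and convexity, $\mathrm{KL}_k\le AC$. We will prove that, uniformly in $0\le\mathcal E\le A$,

$$(1+\beta)\ln\#\{k:\mathrm{KL}_k\le C\mathcal E\}\le C\mathcal E+o(C).\tag{5}$$

This suffices. Grouping the labels by $\lceil\mathrm{KL}_k\rceil$ gives $\sum_ke^{-\mathrm{KL}_k/(1+\beta)}\le e^{o(C)}$. Gibbs' inequality then gives

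$$(1+\beta)H(U)-o(C)\le\mathbb E\,\mathrm{KL}_U=I(U;b)+\mathrm{KL}(p_b\|\mathcal N_\sigma),$$

and $I(U;b)\le H(U)$.

**Step 0: Reductions.** Take $M$ labels with $\mathrm{KL}_k\le C\mathcal E$. Round $g$ to the nearest of them, and renumber them in order as $1,\dots,M$. The resulting estimator $\hat k$ has MSE at most $12$ under each label.

In this proof only, write $y=b/\sigma$, let $\gamma=\mathcal N(0,I)$, and put $\rho=\sigma^2-1$. Under label $k$, the density of $y$ with respect to $\gamma$ is $e^{\psi_k}$, where

$$\psi_k(y)=K\ln\sigma-\tfrac\rho2|y|^2+\ln\mathbb E\big[e^{\sigma a\cdot y-|a|^2/2}\mid U=k\big].$$

Thus $\psi_k+\frac\rho2|y|^2$ is convex, every difference $\psi_k-\psi_{k'}$ is $2\sigma\sqrt{AC}$-Lipschitz, and

$$\int(\hat k-k)^2e^{\psi_k}\,d\gamma\le12.\tag{6}$$

A uniformly distributed label has mutual information at least $\ln M-O(1)$ with $y$, so $\ln M\le C\mathcal E+O(1)$.

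Suppose (5) fails along a sequence with $C\to\infty$. Pass to a subsequence on which $\sigma$, $\mathcal E$ and $C^{-1}\ln M$ converge. Call the limits $\sigma$, $\mathcal E$ and $\mu$. Then $(1+\beta)\mu>\mathcal E$, and in particular $\mu>0$. We derive a contradiction.

For $j\ge1$, define the block $\mathcal B_j=\{k:4^{-j}M<k\le2\cdot4^{-j}M\}$ and the function $\Psi_j=\max_{k\in\mathcal B_j}\psi_k$. Consider

$$\Phi_j(\lambda)=\lim\frac1C\ln\int e^{\lambda\Psi_j}d\gamma,\qquad0<\lambda<1.$$

The functions under the limit are convex. Up to $o(1)$, they obey

$$\mu-(1-\lambda)\mathcal E\le\Phi_j(\lambda)\le\lambda\mu.\tag{7}$$

The upper bound is Jensen's inequality. For the lower bound, take a uniform label in $\mathcal B_j$. Let $\bar p$ be the law of $y$, let $\bar I\ge\ln|\mathcal B_j|-O(1)$ be the mutual information, and let $\overline{\mathrm{KL}}$ be the average of $\mathrm{KL}_k$. Then

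$$\ln\int e^{\lambda\Psi_j}d\gamma\ge\lambda\int\Psi_j\,d\bar p-\mathrm{KL}(\bar p\|\gamma)\ge\lambda\overline{\mathrm{KL}}-(\overline{\mathrm{KL}}-\bar I).$$

By a diagonal argument, we may therefore assume that all the limits $\Phi_j$ exist.

Call $\lambda$ *regular* if every $\Phi_j$ is differentiable there. This excludes only countably many values. For regular $\lambda$, put

$$q=1/\lambda-1,\qquad\tau_j=\Phi_j'(\lambda),\qquad\kappa_j=\lambda\tau_j-\Phi_j(\lambda).$$

By Chernoff's bound, $\Psi_j/C\to\tau_j$ in probability under the law proportional to $e^{\lambda\Psi_j}\gamma$. Together with Markov's inequality, this gives $\delta_C\to0$ such that

$$\Omega_j=\{\Psi_j\ge C(\tau_j-\delta_C)\}\quad\text{has}\quad\gamma(\Omega_j)=e^{-C\kappa_j+o(C)}.$$

In particular, $\kappa_j\ge0$.

**Step 1: Three tools.** Let $B$ be a standard Brownian motion in $\mathbb R^K$ on $[0,1]$. For adapted drifts $\mathbf v,\mathbf w$, define

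$$Y^{\mathbf v}=B_1+\int_0^1\mathbf v_s\,ds,\qquad\langle\mathbf v,\mathbf w\rangle=\frac1C\int_0^1\mathbf v_s\cdot\mathbf w_s\,ds,$$

and let $\|\cdot\|$ be the associated random norm. We write "w.h.p." for "with probability tending to one".

**(T1)** *If $\gamma(\Omega)=e^{-C\kappa+o(C)}$, there is a drift with $Y^{\mathbf v}\in\Omega$ almost surely and $\|\mathbf v\|^2\to2\kappa$ in probability.*

Take Föllmer's drift, which conditions the endpoint of the Brownian motion to lie in $\Omega$. Its coefficient is $\nabla_x\ln\Pr\{x+B_{1-s}\in\Omega\}$. This is locally Lipschitz for $s<1$, so its stochastic differential equation is pathwise unique. By [12, Theorems 2 and 4], the drift exists for the given $B$, the endpoint has law $\gamma(\cdot\mid\Omega)$, and $\frac C2\mathbb E\|\mathbf v\|^2=-\ln\gamma(\Omega)$. Itô's formula gives $-\ln\gamma(\Omega)=\int\mathbf v\cdot dB+\frac C2\|\mathbf v\|^2$. The stochastic integral has variance $O(C)$, which proves (T1).

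**(T2)** *Let $f\ge0$ satisfy $\int f\,d\gamma\le e^{Cx+o(C)}$, and let $\|\mathbf w\|$ be bounded in probability. Then for each $\delta>0$, w.h.p. $f(Y^{\mathbf w})\le e^{C(x+\|\mathbf w\|^2/2+\delta)}$.*

To see this, stop the drift when its norm reaches a large constant. Girsanov's theorem gives $\mathbb E\big[f(Y^{\mathbf w})e^{-\int\mathbf w\cdot dB-C\|\mathbf w\|^2/2}\big]=\int f\,d\gamma$. Apply Markov's inequality to this variable and Chebyshev's inequality to the stochastic integral.

**(T3)** *If $\psi+\frac\rho2|y|^2$ is convex and $\eta>0$, then*

$$\psi(Y^{\mathbf v+\mathbf d})\ge\psi(Y^{\mathbf v})+\frac{\psi(Y^{\mathbf v})-\psi(Y^{\mathbf v-\eta\mathbf d})}\eta-\frac\rho2(1+\eta)\,C\|\mathbf d\|^2.$$

This is convexity along a line, combined with $|\int\mathbf d_s\,ds|^2\le C\|\mathbf d\|^2$.

**Step 2: One block.** Fix a block and drop its subscript. We claim that for regular $\lambda$ with $q<\sigma$,

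$$\tau\le(1-q^2/\sigma^2)(\kappa+\mu).\tag{8}$$

The idea is to find a scale at which the most likely label is stable under small perturbations, but is nearly tied with a competitor.

Fix a small $\varepsilon$ with $1/\varepsilon$ an integer. In Steps 2 and 4, implied constants may depend on $\lambda$ and $A$, but not on $\varepsilon$. Let $k(y)$ be the first maximizing label in the block $\mathcal B$, and define

$$\ell_i(y)=1+\max\{|k-k(y)|:k\in\mathcal B,\ \psi_k(y)\ge\Psi(y)-C\varepsilon^{2i}\}.$$

These numbers lie in $[1,M]$ and do not increase with $i$. Hence each $y$ has an index $1\le i\le1/\varepsilon$ with $\ell_{i+1}(y)\ge M^{-\varepsilon}\ell_i(y)$. By pigeonholing, there are an index $i$, a power of two $\ell$, and a set $\Omega'\subset\Omega$ of measure $e^{-C\kappa+o(C)}$ on which

$$\ell_i\le\ell,\qquad\ell_{i+1}\ge M^{-\varepsilon}\ell/2.\tag{9}$$

Split the labels into intervals $\mathcal I$ of length $\ell$. Split $\Omega'$ according to the interval containing $k(y)$, and order the measures of the pieces as $\pi_1\ge\pi_2\ge\cdots$. There are at most $M$ pieces, so some $n$ satisfies

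$$\gamma(\Omega')/(1+\ln M)\le n\pi_n\le\gamma(\Omega').$$

Along a further subsequence, $i$ is constant and $C^{-1}\ln n\to h\in[0,\mu]$. Then $\pi_n=e^{-C\kappa'+o(C)}$, where $\kappa'=\kappa+h$.

Let $\mathcal I^+$ be the union of $\mathcal I$ and its two neighbors. Each label belongs to at most three such sets. Hence one of the $n$ largest pieces has an interval $\mathcal I$ with

$$\int e^{\lambda\Psi}\,\mathbf 1\{k(y)\in\mathcal I^+\}\,d\gamma\le\frac3n\int e^{\lambda\Psi}d\gamma=e^{C(\lambda\tau-\kappa')+o(C)}.\tag{10}$$

Shrink this piece to measure exactly $\pi_n$, and let $\mathbf v$ be its drift from (T1), so that $\|\mathbf v\|^2\to2\kappa'$. Put

$$\theta=q/\sigma^2<1,\quad\eta=\varepsilon^{2i+1},\quad Y=Y^{\mathbf v},\quad Y^-=Y^{(1-\eta\theta)\mathbf v},\quad Y^+=Y^{(1+\theta)\mathbf v}.$$

Between $Y$ and $Y^-$, each difference $\psi_k-\psi_{k'}$ changes by at most $2\sigma\sqrt A\,\eta\|\mathbf v\|C$. For small $\varepsilon$, this is w.h.p. less than $C\varepsilon^{2i}$. By (9), it follows that $k(Y^-)\in\mathcal I^+$. Applying (T2) to the integrand in (10) now gives, w.h.p.,

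$$\Psi(Y^-)/C\le\tau-2\eta\theta\kappa'/\lambda+O(\eta\varepsilon).$$

Call $k\in\mathcal B$ *nearly tied* if $\psi_k(Y)\ge\Psi(Y)-C\eta\varepsilon$. Such a label has $\psi_k(Y)/C\ge\tau-2\eta\varepsilon$ and $\psi_k(Y^-)\le\Psi(Y^-)$. By (T3) with $\mathbf d=\theta\mathbf v$, w.h.p. every nearly tied label satisfies

$$\psi_k(Y^+)/C\ge x^+:=\tau+2\theta\kappa'/\lambda-\rho\theta^2\kappa'-O(\varepsilon).$$

Since $\eta\varepsilon=\varepsilon^{2(i+1)}$, there are two nearly tied labels in $\mathcal I^+$, possibly equal, at distance $\ell_{i+1}(Y)-1$. By (9), one of them satisfies $1+|\hat k(Y^+)-k|\ge M^{-\varepsilon}\ell/4$. Consider

$$f=\frac1\ell\sum_{k\in\mathcal I^+\cap\mathcal B}(1+|\hat k-k|)\,e^{\psi_k}.$$

We have just shown that $f(Y^+)\ge\frac14M^{-\varepsilon}e^{Cx^+}$ w.h.p. By (6), however, $\int f\,d\gamma\le15$. Thus (T2) yields $x^+-\varepsilon\mu\le(1+\theta)^2\kappa'$. Using $1/\lambda=1+q$, this becomes

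$$\tau\le(1+\sigma^2\theta^2-2\theta q)\kappa'+O(\varepsilon)=(1-q^2/\sigma^2)\kappa'+O(\varepsilon).$$

Since $\kappa'\le\kappa+\mu$ and $q<\sigma$, letting $\varepsilon\to0$ proves (8).

**Step 3: Integration.** Define $G(q)=(1+q)[\mu-\Phi(1/(1+q))]$. This function is locally Lipschitz, and at regular points

$$G'=\mu+\kappa,\qquad G=(1+q)(\mu+\kappa)-\tau.\tag{11}$$

Inequality (8) becomes $q(\sigma^2+q)G'\le\sigma^2G$. Therefore $G(q)(\sigma^2+q)/q$ is nonincreasing on $(0,\sigma)$. By (7), $G(q)\le q\mathcal E$. Comparing with the limit $q\to0$ shows that, for every block and every regular point with $q<\sigma$,

$$G\le\frac{\mathcal E\sigma^2q}{\sigma^2+q},\qquad\mu+\kappa\le\frac{\mathcal E\sigma^4}{(\sigma^2+q)^2}.\tag{12}$$

**Step 4: Two distant blocks.** Fix a regular $\lambda$ with $q<\sigma$. The pairs $(\tau_j,\kappa_j)$ are bounded, by (7) and (12). Let $(\tau,\kappa)$ be a subsequential limit. It satisfies (12), with $G$ defined by (11).

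Choose $1+1/\varepsilon$ blocks whose pairs lie within $\varepsilon$ of $(\tau,\kappa)$. Let $\mathbf v_j$ be the drifts into their sets $\Omega_j$, all driven by the same Brownian motion. Because $\|\sum_j\mathbf v_j\|^2\ge0$, w.h.p. some two of them satisfy $\langle\mathbf v_i,\mathbf v_j\rangle\ge-O(\varepsilon)$. Along a subsequence, one fixed pair $i\ne j$ has this property with probability bounded away from zero. Set

$$\vartheta=\frac{q+\sigma^2}{2\sigma^2},\qquad\mathbf w=\vartheta(\mathbf v_i+\mathbf v_j),\qquad\mathbf d=\mathbf w-\mathbf v_i,\qquad X=2\kappa+\langle\mathbf v_i,\mathbf v_j\rangle.$$

Apply (T2) to $e^{\lambda\Psi_i}$ and the drift $\mathbf v_i-\varepsilon\mathbf d$. W.h.p.,

$$\Psi_i(Y^{\mathbf v_i-\varepsilon\mathbf d})/C\le\tau_i-\varepsilon(1+q)\langle\mathbf v_i,\mathbf d\rangle+O(\varepsilon^2).$$

Since $Y^{\mathbf v_i}\in\Omega_i$, (T3) with $\eta=\varepsilon$ gives

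$$\Psi_i(Y^{\mathbf w})/C\ge\tau+(1+q)\langle\mathbf v_i,\mathbf d\rangle-\tfrac\rho2\|\mathbf d\|^2-O(\varepsilon).$$

Up to $O(\varepsilon)$, we have

$$\langle\mathbf v_i,\mathbf d\rangle=\vartheta X-2\kappa,\qquad\|\mathbf d\|^2=2\vartheta^2X-2\vartheta X+2\kappa,\qquad\|\mathbf w\|^2=2\vartheta^2X.$$

The same estimates hold with $i$ and $j$ exchanged. Put $\omega=(\sigma^4-q^2)/(2\sigma^2)\ge0$. With probability bounded away from zero, $X\ge2\kappa-O(\varepsilon)$, and then

$$\begin{aligned}\frac{\min\{\Psi_i,\Psi_j\}(Y^{\mathbf w})}C-\frac{\|\mathbf w\|^2}2&\ge\tau-(1+2q+\sigma^2)\kappa+\frac{(q+\sigma^2)^2}{4\sigma^2}X-O(\varepsilon)\\&\ge\tau-(1+q+\omega)\kappa-O(\varepsilon).\end{aligned}$$

On the other hand, the two blocks are separated by a fixed fraction of $M$, and $\hat k$ is always at least half that distance from one of them. Summing (6) over all labels therefore gives $\int e^{\min\{\Psi_i,\Psi_j\}}d\gamma\le e^{-C\mu+o(C)}$. Apply (T2) and let $\varepsilon\to0$ to obtain

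$$\tau-(1+q+\omega)\kappa\le-\mu.$$

Substituting (11) and then (12) gives

$$(2+q+\omega)\mu\le G+\omega(\mu+\kappa)\le\mathcal E\sigma^2/2.$$

As $q\uparrow\sigma$, this becomes $(3+2\sigma+\sigma^2)\mu\le\mathcal E\sigma^2$. That is, $(1+\beta)\mu\le\mathcal E$, which is the desired contradiction. ∎

## IV. Control via Layered JSCC

The loop follows the architecture of [1]. The main difference is that the prediction error is normalized by its typical size instead of its standard deviation, which rare errors can make much larger.

Set $\nu_0=1$ and $\nu_t=\max\{\sqrt{\Sigma_t},\nu_{t-1}/2\}$, so that $\nu_t^2\to\Sigma$. Set $\hat x^{\mathrm r}_0=0$.

**Scheme 1.**

*Observer/Transmitter.* At time $t$:

- Recovers $\hat x^{\mathrm r}_{t-1}=-u_{t-1}/L$.
- Forms $s_t=(\hat x_t-\alpha\hat x^{\mathrm r}_{t-1}-u_{t-1})/\nu_t$.
- Sends $a_t=a(s_t)$, using the encoder of Lemma 2.

*Controller/Receiver.* At time $t$:

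- Decodes $\hat s_t$ from $b_t$.
- Updates $\hat x^{\mathrm r}_t=\alpha\hat x^{\mathrm r}_{t-1}+u_{t-1}+\nu_t\hat s_t$.
- Applies $u_t=-L\hat x^{\mathrm r}_t$.

**Theorem 1 (Achievable).** Let $P\le P_{\max}$, and let $c$ be the constant of Lemma 2. If some $(M,p)$-map satisfies (2), then Scheme 1 meets the power constraint at every sample, stabilizes the plant in mean square, and attains

$$J\le J^{\mathrm t}+\Gamma\,\Sigma\,\frac{cC^4}{M^2}.$$

*Proof.* We have $\hat x_t-\hat x^{\mathrm r}_t=\nu_t(s_t-\hat s_t)$. Stability and the cost bound follow from part 1 of Lemma 2 and Lemma 1(b).

For the power constraint, write

$$s_t=\alpha\frac{\nu_{t-1}}{\nu_t}(s_{t-1}-\hat s_{t-1})+\frac{\xi_t}{\nu_t},$$

where the first term is zero at $t=1$. The first term exceeds $1$ in magnitude with probability at most $26\epsilon$. The second is independent of it and has variance at most $1$. Hence $\Pr\{|s_t|\ge C\}\le27\epsilon$ and $\mathbb Es_t^2\le4\alpha^2cC^4+1\le e^{3C}$. Part 2 of Lemma 2 applies. ∎

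**Remark 1.** Up to factors $e^{o(C)}$, Theorem 1 takes a map with a given SDR at any SNR $p\le P$ and achieves $D^*\le1/\mathrm{SDR}$ whenever

$$\alpha^2\le\mathrm{SDR}\cdot\Big(\frac{1+P}{1+p}\Big)^K.$$

To exponential order, the upper bound in (1) is the endpoint $p\to P$.

**Theorem 2 (Lower bound).** Let $P\le P_{\max}$ and $1\le\sigma^2\le1+P$. If $D^*<1$, then $\phi^*=\frac12\ln(1/D^*)$ satisfies

$$\beta(\sigma)\phi^*+\max\{\phi^*,\ln\alpha\}\le C_\sigma+o(C),\qquad C_\sigma=K\Big[\ln\sigma+\frac{1+P-\sigma^2}{2\sigma^2}\Big].$$

The error term depends only on $C$ and $P_{\max}$. For $\sigma^2=1+P$ we have $C_\sigma=C$.

*Proof.* Fix $D\in(D^*,1)$ and put $\phi=\frac12\ln(1/D)$. By Lemma 1(a), some admissible policy has $\limsup_T\frac1T\sum_{t\le T}e_t\le\Sigma D$. Define

$$I_t=I(a_t;b_t\mid b^{t-1}),\qquad\Theta_t=\mathbb E\,\mathrm{KL}(p_{b_t|b^{t-1}}\|\mathcal N_\sigma).$$

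Their sum is $\mathbb E\,\mathrm{KL}(\mathcal N(a_t,I)\|\mathcal N_\sigma)$. By (4) and the power constraint,

$$\limsup_T\frac1T\sum_{t\le T}(I_t+\Theta_t)\le C_\sigma.\tag{13}$$

*Information.* The Gaussian variable $X_T=\sum_{t\le T}\alpha^{T-t}\xi_t$ differs from $\hat x_T$ by a function of $b^{T-1}$. Its minimum MSE given $b^T$ is therefore $e_T$, which grows at most linearly in $T$. Hence, as $T\to\infty$,

$$\sum_{t\le T}I_t\ge I(X_T;b^T)\ge\frac12\ln\frac{\operatorname{Var}X_T}{e_T}\ge T\ln\alpha-o(T).$$

Also $h(\hat x_t|b^{t-1})\ge h(\xi_t)$, so $I_t\ge\frac12\ln(\Sigma_t/e_t)$. With Jensen's inequality, these two bounds give

$$\liminf_T\frac1T\sum_{t\le T}I_t\ge\max\{\phi,\ln\alpha\}.\tag{14}$$

In particular $\phi\le C$, by (13) with $\sigma^2=1+P$.

*Protection.* Fix a small $\delta>0$ and set $\Delta^2=\Sigma D/\delta$. Let $U_t$ be the integer nearest to $\hat x_t/\Delta$. Let $\mathcal G_t$ be the event that

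$$|a_t|^2\le KP/\delta\quad\text{and}\quad\mathbb E\big[(\hat x_t-\mathbb E[\hat x_t|b^t])^2\mid y^t,b^{t-1}\big]\le\Delta^2.$$

By Markov's inequality, $\liminf_T\frac1T\sum_{t\le T}\Pr(\mathcal G_t)\ge1-2\delta$.

Condition on $b^{t-1}$, and let $\chi=\Pr(\mathcal G_t\mid b^{t-1})$. Further conditioning on $\mathcal G_t$ leaves $z_t$ standard Gaussian and independent of $(U_t,a_t)$. The estimator $\mathbb E[\hat x_t|b^t]/\Delta$ then has MSE at most $9/4$ for each value of $U_t$. Lemma 3 applies, with $A$ depending only on $\delta$ and $P_{\max}$. It gives

$$\mathrm{KL}(p_{b_t|b^{t-1},\mathcal G_t}\|\mathcal N_\sigma)\ge\beta\bar H-o(C),$$

where $\bar H$ is the entropy of $U_t$ under this conditioning.

Given $b^{t-1}$, the density of $\hat x_t$ is at most $(2\pi\Sigma_t)^{-1/2}$. For large $t$, each value of $U_t$ thus has probability at most $e^{-\phi}/\sqrt\delta$ given $b^{t-1}$. It follows that $\bar H\ge\phi+\ln(\chi\sqrt\delta)$.

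Revealing whether $\mathcal G_t$ occurred increases the average relative entropy by at most $\ln2$. Multiplying by $\chi$ and averaging over $b^{t-1}$ therefore gives, for all large $t$,

$$\Theta_t\ge\beta\phi\Pr(\mathcal G_t)-o(C).$$

Combining this with (13) and (14), we obtain

$$\beta\phi+\max\{\phi,\ln\alpha\}\le C_\sigma+10\delta C+o(C),$$

where the last term depends only on $C$, $\delta$ and $P_{\max}$. Let $D\downarrow D^*$. Since $\delta$ is arbitrary, the theorem follows. ∎

### A. Bounded SNR

**Corollary 1.** Fix $r<1$, and let $C\to\infty$ with $P\le P_{\max}$ and $\ln\alpha\le rC$. Put $\Lambda=\min\{C/3,\ \frac25(C-\ln\alpha)\}$. Then

$$\Lambda-O(C^{2/3})\;\le\;\ln\frac1{D^*}\;\le\;\frac{5(1+P)}{3+2\sqrt{1+P}}\,\Lambda+o(C).$$

*Proof.* Choose $p$ so that $C_1:=\frac K2\ln(1+p)=3\Lambda-2cC^{2/3}$. Let

$$M=\max\{1,\lfloor e^{C_1/6}/3\rfloor\}\ge e^{C_1/6}/6.$$

We construct an $(M,p)$-map in the classical way. The case $M=1$ is trivial. Otherwise, draw $4M$ independent points from $\mathcal N(0,pI)$ and decode by minimum distance. By the Bhattacharyya bound, each point has mean error probability at most

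$$4M(1+p/2)^{-K/2}\le4Me^{-C_1/2}.$$

A point exceeds four times this bound with probability at most $1/4$, and it has energy above $Kp$ with probability at most $1/2$. So in some realization, $M$ points do neither. Keep only these, which cannot increase their error probabilities. Their index MSE is at most $16M^3e^{-C_1/2}\le1$.

Condition (2) holds, because $C-C_1\ge2cC^{2/3}$ and

$$C-C_1-\ln(\alpha/M)\ge C-\ln\alpha-\tfrac56C_1-\ln6\ge\tfrac53cC^{2/3}-\ln6.$$

Theorem 1 now gives the left inequality.

For the right inequality, Theorem 2 with $\sigma^2=1+P$ gives

$$\ln\frac1{D^*}\le\min\Big\{\frac{2C}{1+\beta},\ \frac{2(C-\ln\alpha)}\beta\Big\}+o(C)\le\frac5\beta\Lambda+o(C),$$

where the last step uses $\beta\le5$. ∎

At every fixed SNR, the exponent therefore vanishes linearly as $(\ln\alpha)/C$ approaches one. For example, at $P=1$ and $\ln\alpha=0.9C$, it lies between $0.04$ and $0.069$. The lower bound in (1) allows an exponent of $2$.

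### B. The Wideband Limit

The factor in Corollary 1 tends to one as $P\to0$, so the two bounds meet.

**Corollary 2.** If $C\to\infty$, $P\to0$ and $(\ln\alpha)/C\to r\in[0,1)$, then

$$\lim\frac1C\ln\frac{\Gamma\,\Sigma}{J^*-J^{\mathrm t}}=\min\Big\{\frac13,\ \frac25(1-r)\Big\}.$$

The convergence is uniform in $Q,W>0$ and $R,F,V\ge0$.

**Remark 2.** The two branches meet at $r=1/6$, which is also the limit of the upper bound in (1) for maps designed for a Gaussian input. Indeed, suppose a map meets the power constraint for such an input. For each $\delta>0$, it has energy at most $(1+\delta)KP$ on a set of inputs whose measure is bounded away from zero. Closing the gaps in this set and applying Burnashev's theorem gives $\mathrm{SDR}_0\le e^{C/3+o(C)}$. Corollary 2 shows that for $r<1/6$ no causal policy improves on this one-shot exponent. For $1/6<r<1$, the layered scheme attains the optimal exponent.

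## V. Discussion and Future Research

In the wideband limit, each nat of accuracy in the current state estimate leaves five nats of capacity unused. The plant needs $\ln\alpha$ nats per sample for stability, and the balance between these two demands gives the exponent in Corollary 2.

The exact exponent at a fixed positive SNR is not determined here. Better top-layer maps can be inserted directly into Theorem 1, and the choice of $\sigma$ in Theorem 2 can be optimized. Our results are also asymptotic in $C$, so they give no numerical improvement for short maps such as the $1{:}2$ spirals of [1]. A quantitative form of Lemma 3 would be a first step in that direction.

Finally, the scheme relies on the observer learning of decoding errors through the past controls, and on occasional bursts of power. Finding the exponent without this knowledge, or under a peak energy constraint, is left for future work.
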